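# A Sharp Threshold and an Efficiency Bound for Proximal Causal Learning with Weak Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal estimators of a counterfactual distribution invert a $d\times d$ matrix of proxy moments. The available theory of simultaneous inference needs the smallest singular value $\kappa$ of this matrix to be much larger than $d/\sqrt n$. This paper covers the open case in which $d$ grows and $\kappa$ is as small as the sample matrix error $\sqrt{d/n}$.

First, we define a critical sample size $n^*$, which in symmetric designs is the sum of the inverse squared singular values. Whenever $n^*/n$ stays below one, an estimator with no ridge penalty and no cross-fitting is asymptotically Gaussian, uniformly over treatment arms and outcome thresholds, with an explicit covariance. Second, for categorical proxies, we prove that this covariance is the exact local minimax bound over all estimators. For $n\le n^*$, no estimator attains the semiparametric rate locally uniformly. Finally, we construct confidence bands that are valid all the way to this threshold.

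In a model with fixed confounding and vanishing proxy strength, the optimal variance is $V_1/(n-n^*)$, where $V_1/n$ is the semiparametric bound.

## 1 Introduction

Proximal causal learning removes unobserved confounding by solving two bridge equations that link a pair of proxies (Miao et al., 2018; Cui et al., 2024). Wang et al. (2026) study the counterfactual distribution when these equations are nearly singular. They measure proxy strength by the smallest singular value $\kappa$ of the bridge moment matrix, and obtain simultaneous bands when $d/(\kappa\sqrt n)\to0$. Their sharpness result concerns their own estimator at fixed dimension. They leave open both lower bounds over all estimators and inference when $\kappa$ is comparable to the sample matrix error.

Three challenges arise in that regime.

*First*, the sample matrix is not consistent in relative terms, so every order of the expansion of its inverse contributes to the sampling error. *Second*, the failure of one estimator does not show that the proxies are too weak. That requires a bound over all estimators, and the semiparametric bound sees only the first order. *Third*, the fitted bridges are inconsistent, so the usual justification of the multiplier bootstrap does not apply.

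First, this paper sums all orders of the expansion. The resulting covariance series converges when $n$ exceeds a number $n^*$ determined by the law of the proxies, and it is the asymptotic covariance of a simple estimator (Theorem 3.1). Since $n^*=O(d/\kappa^2)$, this improves the earlier requirement $n\gg d^2/\kappa^2$ by a factor of order at least $d$. The bridges may have diverging norms, as happens when the proxies weaken and the confounding does not.

Second, this paper proves that the series is an efficiency bound (Theorem 3.2). Under a nondegeneracy condition, categorical proxies have three regimes.

| Sample size | Best locally uniform performance |
|---|---|
| $n^*/n\to0$ | The semiparametric bound is attained. |
| $n^*/n\to\nu\in(0,1)$ | The rate is unchanged. The optimal covariance is strictly larger, and is attained. |
| $\liminf n^*/n\ge1$ | No estimator attains that rate. |

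Finally, this paper shows that the multiplier bootstrap is valid but conservative in the middle regime. A covariance correction gives exact coverage on finite sets of thresholds (Theorem 3.3).

## 2 Background and Notation

We observe $n$ independent copies of $O=(Y,A,Z,W,X)\sim P$. Here $Y$ is the outcome, $A\in\{0,1\}$ is the treatment, $X$ collects covariates, and $Z,W$ are proxies for a confounder $U$. The law $P$ and the basis dimension $d$ may depend on $n$. Write
$$S=(Y,W,X),\qquad T=(A,Z,X),\qquad 1_y=\mathbf 1\{Y\le y\}.$$
The marginal laws are $P_S$ and $P_T$, the empirical measure is $\mathbb P_n$, and $Q[g]=\int g\,dQ$. The Euclidean and Frobenius norms are both written $|\cdot|$, and $\|\cdot\|_p$ is the $L_p(P)$ norm. We fix a set $\mathcal I\subset\{0,1\}\times\mathbb R$ of arms and thresholds, with supremum norm $\|\cdot\|_{\mathcal I}$.

### 2.1 Proximal Identification

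Take basis vectors $u=b_W(W,X)$ and $v_a=\mathbf 1\{A=a\}b_Z(Z,X)$ in $\mathbb R^d$. For a signed measure $Q$, define
$$\Sigma_a=Q[v_au^\top],\quad \theta_{a,y}=\Sigma_a^{-1}Q[v_a1_y],\quad \alpha_a=\Sigma_a^{-\top}Q[u],\quad F_a(y;Q)=Q[u]^\top\theta_{a,y}.$$
The outcome bridge is $u^\top\theta_{a,y}$, and the treatment bridge on arm $a$ is $v_a^\top\alpha_a$. The two residuals, the bridge kernel and the influence function are
$$e_{a,y}=1_y-u^\top\theta_{a,y},\qquad r_a=1-v_a^\top\alpha_a,$$
$$K_a(s,t)=u(s)^\top\Sigma_a^{-1}v_a(t),\qquad \varphi_{a,y}=1_y-r_ae_{a,y}-F_a(y;Q).$$
They satisfy
$$Q[v_ae_{a,y}]=0,\qquad Q[r_au]=0,\qquad F_a(y;Q)=Q[1_y-r_ae_{a,y}].\tag{1}$$
Unless stated otherwise $Q=P$. Hats on $e,r,K,\varphi$ mean $Q=\mathbb P_n$.

With categorical variables and saturated bases, $F_a(y)=F_a(y;P)$ equals $P\{Y(a)\le y\}$ under the proximal independence and completeness conditions (Miao et al., 2018). With other bases, the two differ by at most the product of the two bridge approximation errors (Wang et al., 2026, Appendix B). Our target is $F_a(y)$.

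Invertible linear changes of $u$ and $v_a$ do not affect $F,e,r$ or $K$. We therefore normalize $P[uu^\top]=P[v_av_a^\top]=I$. Let $\sigma_{a,j}$ be the singular values of $\Sigma_a$, and put
$$\kappa=\min_{a,j}\sigma_{a,j},\qquad M_h=1+\sup_{\mathcal I}|\theta_{a,y}|,\qquad M_q=1+\max_a|\alpha_a|,\qquad M=M_hM_q.$$
The semiparametric error is $O(M/\sqrt n)$, and $M=O(1)$ when the bridges have bounded norms.

### 2.2 Related Work and Challenges

Bennett et al. (2023) obtain asymptotically linear estimators under source conditions. Smucler et al. (2025) and Graham and Rotnitzky (2026) show that uniform inference can fail through discontinuity or nondifferentiability of the target. Han et al. (2026) derive rates for the structural function in weakly identified nonparametric instrumental regression. These results do not give a critical sample size or the optimal variance near it.

*Challenge 1: Contributions of every order.* Many-instrument asymptotics add one quadratic term to the usual variance (Bekker, 1994; Cattaneo et al., 2018a). Higher-order influence functions and related corrections remove bias in growing dimension (Robins et al., 2008; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026; Liu et al., 2026). Here infinitely many orders contribute to the limiting variance. Our threshold has counterparts in the spectral theory of random matrices with independent entries (Bordenave and Capitaine, 2016; Alt et al., 2021). Our proof adapts the differential equation method (Wormald, 1995) and the idea of following a resolvent along a martingale (von Soosten and Warzel, 2019).

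*Challenge 2: A bound over all estimators.* Bhattacharyya (1946) used higher-order scores to bound the variance of unbiased estimators. Chioda and Jansson (2009) prove optimality among invariant procedures with many instruments. We need an exact bound that assumes neither unbiasedness nor invariance.

*Challenge 3: Critical values from inconsistent bridges.* The empirical variance of the fitted influence function overcounts higher-order terms, as the jackknife does (Efron and Stein, 1981). Our correction uses the entrywise square of a hat matrix, a device from regression with many covariates (Cattaneo et al., 2018b).

## 3 Critical Sample Size, Efficiency, and Simultaneous Inference

### 3.1 Weak-Proxy Strength and the Critical Sample Size

**Assumption 3.1.** There is a constant $L\ge2$ such that the following hold for both arms.

1. The pair $(S,T)$ has a density $f\le L$ with respect to $P_S\otimes P_T$.
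2. $|u|^2\le Ld$, $|v_a|^2\le Ld$, and $d^2\log n=o(n)$.
3. $n\kappa^2\to\infty$, $|\Sigma_a^{-\top}u|^2\le Ln$, and $|\Sigma_a^{-1}v_a|^2\le Ln$.
4. For $0<\epsilon\le1$, the set $\{\theta_{a,y}/M_h:(a,y)\in\mathcal I\}$ can be covered by $(L/\epsilon)^L$ balls of radius $\epsilon$.

Condition 1 allows continuous proxies and outcomes, but restricts $X$ to finitely many values. Given condition 2, condition 3 holds when $d\to\infty$ and $\kappa\gtrsim\sqrt{d/n}$. The growth restriction on $d$ costs only a logarithm, because conditions 1 and 3 already imply $d=E\,K_a(S,T)\le L\sqrt n$. Condition 4 is automatic for finite $\mathcal I$.

Define a finite-rank operator on functions of $S$ by
$$(\mathcal K_ag)(s)=E\{K_a(s,T)^2g(S)\}.$$
The **critical sample size** $n_a^*$ is the spectral radius of $\mathcal K_a$. Let $n^*$ be its maximum over the arms in $\mathcal I$.

The function $\mathcal K_a1=|\Sigma_a^{-\top}u|^2$ has mean $\sum_j\sigma_{a,j}^{-2}$. Since $\mathcal K_a$ has a nonnegative kernel,
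$$n_a^*=\sum_{j=1}^d\sigma_{a,j}^{-2}\qquad\text{whenever }\mathcal K_a1\text{ is constant.}$$
In general, $n_a^*\le\|\mathcal K_a\|_{L_1\to L_1}\le L\sum_j\sigma_{a,j}^{-2}\le Ld/\kappa^2$. Every weak direction contributes to $n^*$.

### 3.2 Gaussian Approximation across Treatment Arms and Outcome Thresholds

We solve the sample bridge equations on the full sample and subtract one diagonal term:
$$\widehat F_a(y)=F_a(y;\mathbb P_n)-\frac1{n^2}\sum_{i=1}^n\widehat r_a(T_i)\,\widehat K_a(S_i,T_i)\,\widehat e_{a,y}(S_i).\tag{2}$$
If the sample matrix is singular, set $\widehat F_a=0$. Define the positive semidefinite kernels
$$V_1(a,y;a',y')=E(\varphi_{a,y}\varphi_{a',y'}),$$
$$V_k(a,y;a',y')=\mathbf 1\{a=a'\}\,E\big[r_a^2\,(\mathcal K_a/n)^{k-1}(e_{a,y}e_{a,y'})\big],\qquad k\ge2.$$
The first is the semiparametric covariance. When $n>n^*$, put
$$\Omega=\sum_{k\ge1}V_k=V_1+\mathbf 1\{a=a'\}\,E\big[r_a^2\,\mathcal K_a(nI-\mathcal K_a)^{-1}(e_{a,y}e_{a,y'})\big].\tag{3}$$
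Let $\mathbb G$ be a separable centered Gaussian process on $\mathcal I$ with covariance $\Omega$. Its law depends on $n$.

**Theorem 3.1.** Suppose Assumption 3.1 holds and $\limsup n^*/n<1$. Then $\|\mathbb G\|_{\mathcal I}=O_p(M)$, and the bounded-Lipschitz distance in $\ell^\infty(\mathcal I)$ between $\sqrt n(\widehat F-F)/M$ and $\mathbb G/M$ tends to zero.

Appendices A and B give the proof. We move from $P$ to $\mathbb P_n$ one observation at a time. Along this path the operator $\mathcal K_a/n$ approximately solves $\dot{\mathcal A}=\mathcal A^2$. The solution explodes at time $n/n_a^*$, and the sample is exhausted at time one.

### 3.3 The Efficiency Bound and the Sharp Threshold

**Assumption 3.2.** The covariate $X$ takes at most $L$ values, each proxy takes $d_0$ values, and the bases are saturated. In addition:

1. $P$ has a density between $1/L$ and $L$ with respect to the product of the uniform law of $(A,Z,W,X)$ and a fixed law $\Lambda$ for $Y$.
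2. $d\to\infty$, $d^2\log n=o(n)$, and $\kappa\ge L^{-1}\sqrt{d/n}$.
3. $|\theta_{a,y}-\theta_{a,y'}|\le LM_h\Lambda\{(y,y']\}^{1/L}$ for $(a,y),(a,y')\in\mathcal I$ with $y<y'$.

This implies Assumption 3.1 with a larger constant. The law $\Lambda$ may be discrete, continuous or mixed, and condition 3 is automatic for finite $\mathcal I$.

Let $\mathcal N_\delta$ consist of the laws $P'$ with $\|dP'/dP-1\|_\infty\le\delta$ and
$$\big|(P'-P)[g(S)g'(T)]\big|\le\delta\sqrt{d/n}\;\|g\|_2\|g'\|_2\qquad\text{for all }g,g'.\tag{4}$$
On $\mathcal N_\delta$, the moment matrices move by at most a fraction $\delta$ of the sample matrix error. For a bounded, continuous, nondecreasing loss $\ell$, define
$$\mathcal R_n(\delta)=\inf_{\widetilde F}\ \sup_{P'\in\mathcal N_\delta}E_{P'}\,\ell\Big(\frac{\sqrt n}M\big\|\widetilde F-F(\cdot\,;P')\big\|_{\mathcal I}\Big).$$
The infimum is over all estimators, including those that know $P$.

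**Theorem 3.2.** Suppose Assumption 3.2 holds.

(i) Fix $\delta>0$ and $J\ge1$, and let $\mathbb G^{(J)}$ be centered Gaussian with covariance $V_1+\dots+V_J$. Then
$$\liminf_n\big\{\mathcal R_n(\delta)-E\,\ell(\|\mathbb G^{(J)}\|_{\mathcal I}/M)\big\}\ge0.$$

(ii) If $\limsup n^*/n<1$, then
$$\lim_{\delta\downarrow0}\limsup_n\big|\mathcal R_n(\delta)-E\,\ell(\|\mathbb G\|_{\mathcal I}/M)\big|=0.$$
The same holds with $\mathcal R_n(\delta)$ replaced by the maximal risk of $\widehat F$ on $\mathcal N_\delta$.

(iii) Suppose $(a,y)\in\mathcal I$, $\liminf n_a^*/n\ge1$, and, for a constant $c>0$,
$$E(r_a^2\mid W,X)\ge cM_q^2,\qquad E(e_{a,y}^2\mid A=a,Z,X)\ge cM_h^2.\tag{5}$$
Then, for every $\delta>0$ and $x<\infty$,
$$\inf_{\widetilde F}\sup_{P'\in\mathcal N_\delta}P'\big\{|\widetilde F_a(y)-F_a(y;P')|>xM/\sqrt n\big\}\longrightarrow1.$$

Appendix C gives the proof. Condition (5) holds automatically if $M=O(1)$ and $0<\Lambda\{(-\infty,y]\}<1$. Under (5), the proof also shows that $\Omega-V_1=o(M^2)$ at $(a,y)$ if and only if $\sum_j\sigma_{a,j}^{-2}=o(n)$. This is the exact condition for attaining the semiparametric bound.

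### 3.4 Simultaneous Confidence Bands

Let $\xi_1,\dots,\xi_n$ be independent standard normal multipliers. Let $\widehat c$ be the conditional $(1-\alpha_{\rm sig})$ quantile of $\|n^{-1/2}\sum_i\xi_i\widehat\varphi(O_i)\|_{\mathcal I}$.

For the corrected covariance, let $\mathsf H_a$ be the $n\times n$ matrix with entries $\widehat K_a(S_i,T_j)^2/n^2$. Identifying functions with their vectors of sample values, define
$$\widehat\Omega=\mathbb P_n[\widehat\varphi_{a,y}\widehat\varphi_{a',y'}]-\frac{\mathbf 1\{a=a'\}}n\,(\widehat r_a^{\,2})^\top(I+\mathsf H_a)^{-1}\mathsf H_a\,(\widehat e_{a,y}\widehat e_{a,y'}).\tag{6}$$

**Theorem 3.3.** Suppose the conditions of Theorem 3.1 hold and $\liminf\sup_{\mathcal I}E\varphi_{a,y}^2/M^2>0$.

(i) We have $\widehat c=O_p(M)$ and
$$\liminf_nP\{\|\widehat F-F\|_{\mathcal I}\le\widehat c/\sqrt n\}\ge1-\alpha_{\rm sig}.$$
At each pair of indices, the bootstrap covariance is $\sum_kkV_k+o_p(M^2)$.

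(ii) If $\mathcal I$ is finite, then $\widehat\Omega-\Omega=o_p(M^2)$. The Gaussian critical value computed from the positive part of $\widehat\Omega$ gives simultaneous coverage tending to $1-\alpha_{\rm sig}$.

Appendix D gives the proof. When $F_a$ is the counterfactual CDF, inverting the bands in (i) as in Chernozhukov et al. (2020) gives simultaneous bands for quantile treatment effects. No counterfactual density is needed.

## 4 A Worked Example

There are no covariates, $d$ is even, and $U$ is uniform on $\{1,\dots,d\}$. Given $U$, the variables $Z,W,A,Y(0),Y(1)$ are independent. Each proxy equals $U$ with probability $\rho$ and is otherwise a fresh uniform draw. The outcomes take values in $\{0,1\}$, and
$$P(A=1\mid U)=\frac{1+\gamma_A(-1)^U}2,\qquad P\{Y(a)=0\mid U\}=\frac{1+\gamma_Y(-1)^U}2,$$
with $\gamma_A,\gamma_Y\in(-1,1)$ fixed. The target is $F_a(0)$. Let $d\to\infty$, $\rho d\to0$ and $n\asymp d\rho^{-4}$.

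**Proposition 4.1.** In this model Assumption 3.2 and (5) hold, $\kappa\asymp\sqrt{d/n}$, and
$$n^*\sim d\rho^{-4}\{(1+\gamma_A)^{-2}+(1-\gamma_A)^{-2}\}.$$

(i) If $\gamma_A\ne0$ and $\limsup n^*/n<1$, the optimal variance is
$$\frac\Omega n\sim\frac{V_1}{n-n^*}.$$

(ii) If $\gamma_Y=0$, $\delta$ is small and $n$ is large, every $P'\in\mathcal N_\delta$ is generated by a latent-variable proximal model whose counterfactual CDF is $F_a(\cdot\,;P')$.

Appendix E gives the proof. By (i), weak proxies cost asymptotically exactly $n^*$ observations in this model. When $\gamma_A\gamma_Y\neq0$, the confounding does not vanish, and the error of $\widehat F$ is of order $d^{-1/2}$. Part (ii) shows that the lower bound and the threshold also occur within the latent-variable model.

## 5 Discussion

When many directions are weak, the critical sample size $n^*$ determines whether the semiparametric rate is attainable. Above that sample size, (3) is the efficiency bound and (2) attains it.

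The results have limits. Covariates take finitely many values. The lower bound is proved for categorical proxies and, outside Proposition 4.1(ii), concerns the observed-data bridge model. We do not determine the slower rate for $n\le n^*$, and we make no coverage claim there. The bands over a continuum of thresholds are conservative.

## References

- Alt, J., Erdős, L., and Krüger, T. (2021). Spectral radius of random matrices with independent entries. *Probab. Math. Phys.* 2.
- Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.
- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
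- Blackwell, D., and MacQueen, J. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1.
- Bordenave, C., and Capitaine, M. (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.* 69.
- Cattaneo, M., Jansson, M., and Newey, W. (2018a). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34.
- Cattaneo, M., Jansson, M., and Newey, W. (2018b). Inference in linear regression models with many covariates and heteroscedasticity. *JASA* 113.
- Chang, W., and Kuchibhotla, A. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Chernozhukov, V., Fernández-Val, I., Melly, B., and Wüthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *JASA* 115.
- Chioda, L., and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory* 25.
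- Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA* 119.
- Dunford, N., and Schwartz, J. (1963). *Linear Operators, Part II*. Interscience.
- Efron, B., and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Graham, E., and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
- Hall, P., and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Han, S., Lane, S., and Sokullu, S. (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.
- Koltchinskii, V., and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Liu, N., Li, C., Gu, Y., and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
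- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Smucler, E., Robins, J., and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Vaart, A., and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- von Soosten, P., and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24.
- Wang, P., Huang, Q., Huang, J., and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.
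- Wormald, N. (1995). Differential equations for random processes and random graphs. *Ann. Appl. Probab.* 5.

## Appendix A: Derivation and Proof for the Sequential Expansion

Assumption 3.1 holds throughout, $n$ is large, and $C$ denotes constants that depend neither on $n$ nor on the thresholds.

### A.1 Powers of the Operator $\mathcal K_a$

Put $\mathcal A_a=\mathcal K_a/n$. Its kernel with respect to $P_S$ is
$$n^{-1}\int K_a(s,t)^2f(s',t)\,dP_T(t)\in[0,L^2].$$
Its mirror image $(\mathcal B_ag)(t)=E\{K_a(S,t)^2g(T)\}/n$ obeys the same kernel bound and has the same nonzero eigenvalues. For functions $g(T)$ and $m(S)$,
$$P[(\mathcal B_ag)\,m]=P[g\,\mathcal A_am].\tag{7}$$

**Lemma A.1.** Fix $\bar\omega\in(0,1]$ and $\nu<1$, and suppose $\bar\omega n_a^*/n\le\nu$. With $\nu_1=(1+\nu)/2$, the kernels of $(\bar\omega\mathcal A_a)^k$ and $(\bar\omega\mathcal B_a)^k$ are at most $C\nu_1^k$ for all $k\geq1$. In particular, $\bar\omega^k|V_k|\le C\nu_1^kM^2$.

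*Proof.* Carleman's inequality (Dunford and Schwartz, 1963, Section XI.6) states that a Hilbert–Schmidt operator $\mathcal T$ with eigenvalues $\lambda_i\ne1$ satisfies
$$\|(I-\mathcal T)^{-1}\|\le\frac{\exp\{(1+\|\mathcal T\|_{\rm HS}^2)/2\}}{\prod_i|(1-\lambda_i)e^{\lambda_i}|}.$$
Take $\mathcal T=z\bar\omega\mathcal A_a$ with complex $|z|\le1/\nu_1$. Then $|\lambda_i|\le\nu/\nu_1<1$ and $\sum_i|\lambda_i|^2\le\|\mathcal T\|_{\rm HS}^2\le4L^4$, so the right side is bounded. Cauchy's estimate gives $\|(\bar\omega\mathcal A_a)^k\|\le C\nu_1^k$. Composing on each side with the bounded kernel of $\mathcal A_a$ gives the pointwise bound. The same argument applies to $\mathcal B_a$. ∎

### A.2 The Sequential Scheme

One scheme serves both the upper and the lower bound. Let $O_1,O_2,\dots$ be a finite or infinite sequence adapted to a filtration $(\mathcal F_j)$. Let $\Pi_{j-1}$ be the conditional law of $O_j$, and suppose
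$$\sup_j\|d\Pi_j/dP-1\|_\infty\to0\quad\text{in probability}.\tag{8}$$
Let $0<c_j\le1/n$ be deterministic, with $\omega_j=c_1+\dots+c_j\le\bar\omega$ and $\bar\omega$ as in Lemma A.1. For $z\in(0,1]$, put
$$Q_j^z=P+z\sum_{i\le j}\sqrt{c_i/n}\,(\delta_{O_i}-\Pi_{i-1}).$$
Independent sampling corresponds to $\Pi_j=P$ and $c_j=1/n$, and then $Q_n^1=\mathbb P_n$.

Let $\bar v=(v_0,v_1,1)$. Let $\bar u$ extend $u$ by a bounded number of functions of $S$, subject to $P[\bar u\bar u^\top]\preceq CI$ and $|\bar u|^2\le C(d+n^{1/4})$. We identify coefficient arrays with functions:
$$x(s)=\bar u(s)^\top x,\qquad p(t)=p^\top\bar v(t),\qquad B(s,t)=\bar u(s)^\top B\bar v(t).$$
Define
$$D_j=\sqrt{c_j}\,\{\bar v(T_j)\bar u(S_j)^\top-\Pi_{j-1}[\bar v\bar u^\top]\}.$$

Fix finitely many *labels* $(a,z)$. For each label, let $B_j$ be $n^{-1/2}\Sigma_a(Q_j^z)^{-1}$, padded with zeros. The integral operator with kernel $B_j(s,t)$ has norm $\|B_j\|_{\rm op}$ and Hilbert–Schmidt norm $|B_j|$.

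A *column flow* $x_j$ and a *row flow* $p_j$ with this label start from deterministic values and follow
$$x_j=(I+zB_{j-1}D_j)^{-1}x_{j-1},\qquad p_j^\top=p_{j-1}^\top(I+zD_jB_{j-1})^{-1}.$$
By the resolvent identity, $B_j$ is a matrix-valued column flow, each $B_j(\cdot,t)$ is a column flow, and each $B_j(s,\cdot)$ is a row flow. Their initial norms are at most $\sqrt L$.

By (1), $r_a(Q_j^z)$ is a row flow, and $e_{a,y}(Q_j^z)$ is a column flow when $\bar u$ contains $1_y$. For a row flow and a column flow with the same label, put
$$X_j=\sum_{i\le j}p_{i-1}^\top D_ix_i.$$
For the residual flows, (1) gives $Q_j^z[p_jx_j]-Q_{j-1}^z[p_{j-1}x_{j-1}]=(Q_j^z-Q_{j-1}^z)[p_{j-1}x_j]$. Hence
$$\sqrt n\{F_a(y;Q_j^z)-F_a(y)\}=\sqrt n(Q_j^z-P)[1_y]-zX_j.\tag{9}$$

Choose $\eta\to0$ so slowly that $|D_j|\le\eta$, $(n\kappa^2)^{-1}\le\eta^8$, and the supremum in (8) is at most $\eta$ with probability tending to one. Let $\zeta$ be the first $j$ at which $\|d\Pi_j/dP-1\|_\infty>\eta$ or, for some label,
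$$|B_j|>R\quad\text{or}\quad\|B_j\|_{\rm op}>\eta.$$
The constant $R$ is chosen in Lemma A.4. After $\zeta$ we set $D_j$ and $c_j$ to zero, which freezes all flows. Note that $\zeta$ does not depend on how $u$ is extended.

### A.3 One-Step Bounds

By linearity, we take all initial values to have norm $O(1)$ in Sections A.3 and A.4. Each statement about column flows has a symmetric version for row flows. For a step $j\le\zeta$, write $B,x,p$ for the values at $j-1$. Write also $D=D_j$, $c=c_j$, $\Pi=\Pi_{j-1}$, $\Delta x=x_j-x$, and $E'=E(\cdot\mid\mathcal F_{j-1})$.

The density bound gives $P[(\bar v^\top G\bar u)^2]\le C|G|^2$ for every matrix $G$. Hence, for predictable $G$ and $G'$,
$$E'|GDG'|^2\le Cc|G|^2|G'|^2.\tag{10}$$
Also $\bar\Sigma=\Pi[\bar v\bar u^\top]$ has bounded operator norm, and
$$E'[DBD]=c\{\Pi[B(S,T)\,\bar v\bar u^\top]-\bar\Sigma B\bar\Sigma\},\qquad|E'[DBD]|\le Cc.\tag{11}$$
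The last bound follows by pairing with a matrix of unit norm and applying Cauchy–Schwarz.

**Lemma A.2.** Every vector- or matrix-valued column flow satisfies:

(a) $|\Delta x|\le\eta|x|$, $\;E'|\Delta x|^2\le Cc|x|^2$, and $|E'\Delta x|\le Cc\eta|x|$.

(b) The *leading increment* $\Delta^0x=-z\sqrt c\,B\bar v(T_j)\bar u(S_j)^\top x$ satisfies $E'|\Delta x-\Delta^0x|^2\le Cc\eta^2|x|^2$.

(c) $E'\langle G,\Delta x\rangle^2\le Cc\eta^2|G|^2|x|^2$ for predictable $G$.

(d) $\sup_j|x_j|$ has bounded moments of every order.

*Proof.* We have $\Delta x=-zBDx-zBD\Delta x$ and $\|BD\|_{\rm op}\le\eta^2$. Thus $|\Delta x|\le2|BDx|$, which with (10) gives the first two bounds in (a). Substituting the identity into itself gives
$$\Delta x=-zBDx+z^2BDBDx+z^2(BDB)D\Delta x.\tag{12}$$
The first term has conditional mean zero. The other two have conditional means of norm at most $Cc\eta|x|$, by (11) and by (10) with $|D|\le\eta$.

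Part (b) follows from $\Delta x-\Delta^0x=z\sqrt c\,B\bar\Sigma x-zBD\Delta x$. Part (c) follows from (b) and $|B^\top Gx^\top|\le\eta|G||x|$.

For $\gamma\ge2$, Taylor's formula and (a) give $E'|x_j|^\gamma\le(1+C_\gamma c)|x|^\gamma$. The maximal inequality for nonnegative supermartingales, used for every $\gamma$, gives (d). ∎

Call a process *negligible* if the expectation of its absolute supremum is $O(\eta)$.

*Product rule.* Consider predictable bilinear or trilinear forms of bounded norm, evaluated at flows with arbitrary labels. Up to a negligible process, the sum of their one-step changes equals the sum of the conditional means of the terms containing exactly two leading increments.

Indeed, terms with one increment are negligible by (a), (c), (d) and Doob's inequality. Terms with two increments have conditional second moment $O(c\eta^2)$, up to powers of the flow norms. They may therefore be replaced by their conditional means, and (b) then permits the use of leading increments. Terms with three increments have conditional absolute mean $O(c\eta)$ in the same sense.

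**Lemma A.3.** Let $p_j$ and $x_j$ have the same label, let $b(O)$ be bounded, and put $\Theta_j=P[p_j(T)B_j(S,T)x_j(S)]$. The following are negligible:
$$P[b\,p_jx_j]-P[b\,p_0x_0],\qquad\Theta_j-\Theta_0,\qquad X_j-\sum_{i\le j}p_{i-1}^\top D_ix_{i-1}+z\omega_j\Theta_0.$$
Moreover, $\sup_j|X_j|$ and $\sup_j|p_j(t)-p_0(t)|$ have bounded moments of every order, uniformly in $t$.

*Proof.* *Step 1: The bilinear form.* Put $G=P[b\,\bar v\bar u^\top]$, which has bounded operator norm. The term with two leading increments has conditional mean $z^2c\,\Pi[p\,x\,\bar u^\top BGB\bar v]$. This is at most $Cc|p||x||BGB|\le Cc\eta|p||x|$.

*Step 2: The trilinear form.* Let $f'\le2L$ be the density of $\Pi$ with respect to $P_S\otimes P_T$. The three terms with two leading increments are $z^2c$ times the integrals of
$$p(t)B(s',t)B(s,t')^2x(s'),\qquad p(t')B(s',t)^2B(s,t')x(s),$$
$$p(t')B(s',t)B(s,t)B(s,t')x(s')$$
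against $f(s,t)f'(s',t')$ and the product of the marginal laws.

In the first, fix $(s,t')$. The integral over $(s',t)$ pairs the kernel $B(s',t)$ with a function of $s'$ and a function of $t$, so it is at most $C\eta|p||x|$. The remaining integral of $B(s,t')^2$ is at most $R^2$. The second term is symmetric.

In the third, the same inner integral is at most $C\eta|x|\,\|B(s,\cdot)\|_2$. The remaining integral of $|p(t')B(s,t')|\,\|B(s,\cdot)\|_2$ is at most $CR^2|p|$. The product rule now shows that $\Theta_j-\Theta_0$ is negligible.

*Step 3: The sum $X_j$.* Its increment is $p^\top Dx+p^\top D\Delta x$. The second term has conditional second moment at most $Cc\eta^2|p|^2|x|^2$. By (10) and (11), its conditional mean is
$$-z\,p^\top E'[DBD]x-zE'[(p^\top DB)D\Delta x]=-zc\,\Theta_{j-1}+O(c\eta|p||x|).$$
This proves the expansion.

The increments of $X_j$ are at most $2\eta|p||x|$, with conditional means $O(c|p||x|)$ and conditional variances $O(c|p|^2|x|^2)$. Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11) bounds the moments. Finally, $p_j(t)-p_0(t)=-zX_j$ for the column flow $B_j(\cdot,t)$. ∎

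### A.4 Products of Flows and Absence of Explosion

Let unprimed flows have label $(a,z)$ and primed flows have label $(a',z')$. Put $\lambda=zz'$ and $\mathcal A=\mathbf 1\{a=a'\}\mathcal A_a$, and write $\langle b,m\rangle=\int bm\,dP_S$.

**Lemma A.4.** For a suitable constant $R$, $\Pr(\zeta<\infty)\to0$. Moreover,
$$\langle b,x_jx_j'\rangle-\langle b,(I-\lambda\omega_j\mathcal A)^{-1}(x_0x_0')\rangle\to0,\tag{13}$$
$$P[p_jp_j'x_jx_j']-P[p_0p_0'\,(I-\lambda\omega_j\mathcal A)^{-2}(x_0x_0')]\to0.\tag{14}$$
The convergence is in mean square. It is uniform over $j$, initial values of bounded norm, and deterministic $b$ with $\|b\|_\infty\le C$.

*Proof.* *Step 1: A conserved quantity.* Put $m_j=x_jx_j'$ and $H_j(s,t)=B_j(s,t)B_j'(s,t)$. If $a\ne a'$ then $H_j=0$, because $v_0$ and $v_1$ have disjoint supports. Write $\mathsf Em(t)=E\{m(S)\mid T=t\}$. Then $|\mathsf Em|\le L\|m\|_1$ and $\mathcal Am=\int H_0(\cdot,t)\,\mathsf Em(t)\,dP_T(t)$. Define
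$$b_j=b-\lambda\omega_j\mathcal A^*b,\qquad\mathcal E_j(m)=\langle b_j,m_j\rangle-\langle b,m_0\rangle.$$
The increment of $\mathcal E_j(m)$ is $\langle b_j,m_j-m_{j-1}\rangle-\lambda c_j\langle b,\mathcal Am_{j-1}\rangle$. The product rule replaces its first term by
$$\lambda c_j\,\Pi_{j-1}\big[\langle b_j,H_{j-1}(\cdot,T)\rangle\,m_{j-1}(S)\big].$$
Replacing $\Pi_{j-1}$ by $P$ and $b_j$ by $b_{j-1}$ costs $O(c_j\eta\|m_{j-1}\|_1)$. For each $t$, $H_j(\cdot,t)$ is itself a product of two column flows. Therefore, up to a negligible process,
$$\mathcal E_j(m)=\lambda\sum_{i\le j}c_i\int\mathcal E_{i-1}\{H(\cdot,t)\}\,\mathsf Em_{i-1}(t)\,dP_T(t).\tag{15}$$

Let $\Gamma_j=\int|\mathcal E_j\{H(\cdot,t)\}|\,dP_T(t)$. Apply (15) with $m=H(\cdot,t')$ and integrate over $t'$. This bounds $\Gamma_j$ by $LR^2\sum_{i\le j}c_i\Gamma_{i-1}$ plus a negligible process. By Gronwall's inequality, $\Gamma_j$ is negligible. It is also bounded by a constant, so (15) and Lemma A.2(d) give $E\sup_j|\mathcal E_j(m)|\le C\sqrt\eta$ for every $m$.

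*Step 2: The Frobenius norm.* Take equal labels and $b=(I-\bar\omega\mathcal A^*)^{-1}1$. Lemma A.1 gives $1\le b\le C_0$, where $C_0$ does not depend on $R$. Since $b_j\ge b-\bar\omega\mathcal A^*b=1$,
$$|B_j|^2\le\int\langle b_j,H_j(\cdot,t)\rangle\,dP_T(t)\le C_0L+\Gamma_j.$$
With $R^2=C_0L+1$, the probability that $|B_j|$ ever exceeds $R$ tends to zero.

*Step 3: The operator norm.* Put $\phi(B)=|B^\top B|^2\ge\|B\|_{\rm op}^4$ and $\Delta=B_j-B$. Then
$$\phi(B+\Delta)-\phi(B)\le4\langle BB^\top B,\Delta\rangle+C\{|B^\top\Delta|^2+|\Delta B^\top|^2+|\Delta^\top\Delta|^2\}.$$
We have $\Delta=-z(BDB)(I+zDB)^{-1}=-z(I+zBD)^{-1}(BDB)$ and $\|\Delta\|_{\rm op}\le\|B\|_{\rm op}^2$. By (10), each term in braces has conditional mean at most $Cc\,\phi(B)$.

For the inner product, use (12) with $x=B$. Its second term contributes at most $\|B\|_{\rm op}^4|B|\,|E'[DBD]|$. By cyclicity of the trace, its third term contributes at most $E'\{|B^\top BDB|\,|BDBB^\top|\}$. Both are at most $Cc\,\phi(B)$.

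Thus $E'\phi(B_j)\le(1+Cc)\phi(B)$. Since $\phi(B_0)\le L/(n\kappa^2)\le L\eta^8$, the probability that $\phi(B_j)$ ever exceeds $\eta^4$ is $O(\eta^4)$. Together with Step 2 and (8), this proves $\Pr(\zeta<\infty)\to0$. From now on $\omega_j$ denotes the original deterministic sum.

*Step 4: The two limits.* Apply Step 1 with $(I-\lambda\omega_j\mathcal A^*)^{-1}b$ in place of $b$. This function is bounded by Lemma A.1. We obtain (13) in probability, and Lemma A.2(d) gives convergence in mean square.

Let $\bar m=(I-\lambda\omega_j\mathcal A)^{-1}m_0$. Taking $b=f(\cdot,t)$ in (13) shows that $\mathsf E(m_j-\bar m)(t)\to0$ in mean square, uniformly in $t$. By Lemma A.3, the root mean square of $p_j(t)p_j'(t)$ is at most $C(1+|p_0(t)|)(1+|p_0'(t)|)$, which has bounded integral. We may therefore replace $m_j$ by $\bar m$ in $P[p_jp_j'm_j]$. The row version of (13), with the bounded test function $\mathsf E\bar m$, and (7) now give (14). ∎

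### A.5 The Martingale Approximation

**Proposition A.1.** Put $\beta_{a,y}=n^{-1/2}E\{r_aK_a(S,T)e_{a,y}\}$. Consider finitely many labels and a bounded number of indices in $\mathcal I$, which may depend on $n$. Uniformly in $j$,
$$\sqrt n\{F_a(y;Q_j^z)-F_a(y)\}=\mathbb M_j(a,y,z)+z^2\omega_j\beta_{a,y}+o_p(M).$$
Here $\mathbb M/M$ is a vector martingale satisfying Lyapunov's condition, and its predictable covariation obeys
$$\langle\mathbb M(a,y,z),\mathbb M(a',y',z')\rangle_j=\sum_{k\ge1}(zz'\omega_j)^kV_k(a,y;a',y')+o_p(M^2).$$

*Proof.* Let $p_j,x_j$ be the residual flows, whose initial norms are at most $M_q$ and $M_h$. Put $\psi_j=1_y-p_jx_j$. By (9) and Lemma A.3, the expansion holds with
$$\mathbb M_j=z\sum_{i\le j\wedge\zeta}\sqrt{c_i}\,\{\psi_{i-1}(O_i)-\Pi_{i-1}[\psi_{i-1}]\}.$$
The fourth moments of the increments sum to $O(\eta^2M^4)$.

In $\operatorname{Cov}_{\Pi_j}(\psi_j,\psi_j')$, replace $\Pi_j$ by $P$ at a cost of $O(\eta M^2)$ in mean. By Lemma A.3, every term except $P[p_jp_j'x_jx_j']$ stays at its initial value up to $o(M^2)$. For that term, use (14) and $(1-w)^{-2}=\sum_kkw^{k-1}$. Uniformly in $j$, in mean,
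$$\operatorname{Cov}_P(\psi_j,\psi_j')=\sum_{k\ge1}k(\lambda\omega_j)^{k-1}V_k+o(M^2).\tag{16}$$
Multiply by $\lambda c_{j+1}$ and sum. By Lemma A.1, the error of the Riemann sum is $O(M^2/n)$. ∎

## Appendix B: Proof of Theorem 3.1

Use the independent scheme with $z=\bar\omega=1$.

*Step 1: Empirical and population products.* For a given $\bar u$, let $\Psi=\operatorname{vec}(\bar v\bar u^\top)$. Then $P[\Psi\Psi^\top]\preceq CI$ and $|\Psi|^2\le Cd(d+n^{1/4})$. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-n^{-7}$,
$$\|(\mathbb P_n-P)[\Psi\Psi^\top]\|_{\rm op}\le C\sqrt{d(d+n^{1/4})\log n/n}=o(1).\tag{17}$$

*Step 2: Finite sets of indices.* The correction in (2) is $n^{-1/2}\mathbb P_n[p_nB_nx_n]$. By (17) and Lemma A.3, $\mathbb P_n[p_nB_nx_n]=\beta_{a,y}+o_p(M)$. Proposition A.1 therefore gives $\sqrt n(\widehat F-F)=\mathbb M_n+o_p(M)$.

Apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) along subsequences on which $\Omega/M^2$ converges. This proves the theorem on any set of indices of bounded size.

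*Step 3: Reduction to a grid.* Fix an arm, let $F_Y$ be the CDF of $Y$, and put
$$\varrho(y,y')=|F_Y(y)-F_Y(y')|^{1/2}+|\theta_{a,y}-\theta_{a,y'}|/M_h.$$
Its covering numbers are polynomial, uniformly in $n$.

Write $Y_i=F_Y^{-1}(\mathsf U_i)$ with $\mathsf U_i$ uniform, and divide $[0,1]$ into $n^3$ equal intervals. In each interval that contains values $F_Y(y)$ with $(a,y)\in\mathcal I$, select two thresholds whose values are within $n^{-5}$ of the infimum and supremum of these values. With probability $1-O(1/n)$, no interval contains two $\mathsf U_i$, and no $\mathsf U_i$ lies within $n^{-5}$ of such an infimum or supremum.

On this event, every threshold $y$ has a grid point $y'$ with the same sample indicators and $|F_Y(y)-F_Y(y')|\le n^{-3}$. All fitted quantities agree at $y$ and $y'$, as in Lemma 3.1 of Wang et al. (2026). Also $\sqrt n|F_a(y)-F_a(y')|\le M_q/n$ and $\varrho(y,y')\le C/n$. It thus suffices to work on the grid, which has at most $2n^3$ points.

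*Step 4: Equicontinuity.* For distinct grid points, put $\epsilon=|F_Y(y)-F_Y(y')|^{1/2}+n^{-1/8}$ and take $\bar u=(u,(1_y-1_{y'})/\epsilon)$. The difference $e_{a,y}-e_{a,y'}$ starts a column flow of norm at most $M_h\varrho_n(y,y')$, where $\varrho_n=\varrho+n^{-1/8}\mathbf 1\{y\ne y'\}$.

Let $\mathcal G$ be the event that $\zeta=\infty$ and (17) holds for all these pairs. Its probability tends to one. On $\mathcal G$, the increment of $\sqrt n(\widehat F-F)$ equals
$$\sqrt n(\mathbb P_n-P)[1_y-1_{y'}]-X_n-\mathbb P_n[p_nB_nx_n],$$
and the last term is at most $C|p_n||x_n|$. By Rosenthal's inequality and Lemmas A.2 and A.3, the increment times $\mathbf 1_{\mathcal G}$ has $L_\gamma$ norm at most $C_\gamma M\varrho_n(y,y')$ for every $\gamma$.

The grid has polynomial covering numbers under $\varrho_n$. At radii above $2n^{-1/8}$ this follows from the bound for $\varrho$, and at smaller radii from the size of the grid. Chaining with a large fixed $\gamma$ (van der Vaart and Wellner, 1996, Theorem 2.2.4) gives asymptotic equicontinuity.

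By Lemma A.1, a Gaussian process with covariance $V_k$ has increments of standard deviation at most $C\nu_1^{k/2}M\varrho$. Dudley's entropy bound then gives boundedness and uniform equicontinuity of $\mathbb G/M$. Applying Step 2 on finite $\varrho$-nets completes the proof. ∎

## Appendix C: Proof of Theorem 3.2

Enlarge $L$ so that Assumption 3.1 holds. By Assumption 3.2(3) and Dudley's bound, $\|\mathbb G^{(J)}\|_{\mathcal I}/M$ is approximated, uniformly in $n$, by maxima over fixed finite sets. For part (i) we may therefore take $\mathcal I$ finite.

*Step 1: The prior.* The thresholds divide the line into finitely many bins. Discard the bins of $\Lambda$-mass zero. A *cell* $o$ specifies a bin and a value of $(A,Z,W,X)$, so $P(o)\asymp d^{-2}$.

Fix a small $\bar\omega\le1/(2L^2)$ and put $N=n/\bar\omega$. Draw the cell probabilities of $P'$ from the Dirichlet law with parameters $NP(o)$, and keep the conditional law of $P$ within each cell. Thus $P'(o)=\mathsf g_o/\sum_{o'}\mathsf g_{o'}$ for independent gamma variables $\mathsf g_o$ with shapes $NP(o)\gg\log n$.

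*Step 2: The prior concentrates on $\mathcal N_\delta$.* The variables $\chi_o=\{\mathsf g_o-NP(o)\}/\sqrt{NP(o)}$ satisfy $\Pr(|\chi_o|>x)\le2e^{-x^2/4}$ for $x\le\sqrt{NP(o)}$. Hence $\|dP'/dP-1\|_\infty\le Cd\sqrt{\log n/N}$ with probability $1-O(n^{-2})$. This norm is always $O(d^2)$, so
$$E\|dP'/dP-1\|_\infty\to0.\tag{18}$$

To verify (4), truncate $\chi_o$ at $\sqrt{NP(o)}$ and recenter. The new variables are independent and uniformly sub-Gaussian. With probability tending to one, they all differ from the old ones by $o(1/n)$.

Fix values of $(A,X,Y)$. Let $\Xi$ be the $d_0\times d_0$ matrix, indexed by the two proxies, whose entries are $\chi_o/\{d_0\sqrt{P(o)}\}$ times the density in Assumption 3.2(1). The norm bound for matrices with independent sub-Gaussian entries (Vershynin, 2018, Theorem 4.4.5) gives $E(\|\Xi\|_{\rm op}-C\sqrt d)_+^2\le C$.

Integrate over $(A,X,Y)$ and apply Cauchy–Schwarz. For the measure with cell masses $\mathsf g_o/N$, the left side of (4) is then at most
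$$N^{-1/2}\{C\sqrt d+O_p(1)\}\,\|g\|_2\|g'\|_2.$$
Dividing by its total mass, which is $1+O_p(N^{-1/2})$, preserves this bound. The constant $C$ does not depend on $\bar\omega$. For small $\bar\omega$, we conclude that $P'\in\mathcal N_\delta$ with probability tending to one.

*Step 3: The prior as a sequential scheme.* The cell labels are sufficient, so we replace $Y$ by its bin and allow randomized estimators. Given $P'$, draw an infinite independent sequence from it. Marginally this is a Pólya urn (Blackwell and MacQueen, 1973), with
$$\Pi_j=E(P'\mid\mathcal F_j)=\frac{NP+\sum_{i\le j}\delta_{O_i}}{N+j}\longrightarrow P'.$$
Doob's inequality and (18) give (8). With $c_j=n/(N+j)^2$ we have $Q_j^z=P+z(\Pi_j-P)$, and
$$\omega_\infty\to\bar\omega,\qquad\omega_n\to\omega'=\frac{\bar\omega^2}{1+\bar\omega}.$$
Since $\bar\omega n_a^*/n\le\bar\omega L^2\le1/2$, Proposition A.1 applies on either side of the threshold.

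*Step 4: The limit experiment.* Take any sequence of estimators $\widetilde F$. Pass to a subsequence along which the maximal risk converges to some $\mathsf r$, and $V_k/M^2\to\bar V_k$ for each $k$. For $z\in\{1,1/2,1/3,\dots\}$, define vectors in $\mathbb R^{\mathcal I}$ by
$$\vartheta^{(n)}(z)=\frac{\sqrt n\{F(\cdot\,;Q_\infty^z)-F\}-z^2\omega_\infty\beta}M,\qquad\widetilde T_n=\frac{\sqrt n(\widetilde F-F)-\omega_\infty\beta}M.$$
The first is a function of $P'$, set to zero if undefined. The second is $\mathcal F_n$-measurable. The loss is $\ell(\|\widetilde T_n-\vartheta^{(n)}(1)\|_{\mathcal I})$.

By Proposition A.1, $\vartheta^{(n)}(z)=\mathbb M_\infty(z)/M+o_p(1)$. The martingale central limit theorem gives, jointly in $z$,
$$\frac{\mathbb M_n(z)}M\rightsquigarrow\sum_kz^kG_k,\qquad\frac{\mathbb M_\infty(z)-\mathbb M_n(z)}M\rightsquigarrow\sum_kz^kG_k',$$
with independent $G_k\sim N(0,\omega'^k\bar V_k)$ and $G_k'\sim N(0,(\bar\omega^k-\omega'^k)\bar V_k)$.

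The hypotheses for the second limit persist after conditioning on any events in $\mathcal F_n$ with probabilities bounded away from zero. The second process is therefore asymptotically independent of $\mathcal F_n$. Along a further subsequence, $\widetilde T_n$ converges jointly to some $\widetilde T\in[-\infty,\infty]^{\mathcal I}$, and $(G_k')$ is independent of $(\widetilde T,(G_k))$. Both series have radius of convergence greater than one, so their values at $z=1,1/2,\dots$ determine their coefficients.

Put $\vartheta_k=G_k+G_k'$ and $\mathsf Y_k=(\bar\omega/\omega')^kG_k$. Computing covariances shows that the errors $\mathsf Y_k-\vartheta_k$ are independent of each other and of $(\vartheta_k)$, with
$$\mathsf Y_k-\vartheta_k\sim N\big(0,\{(1+\bar\omega)^k-\bar\omega^k\}\bar V_k\big).\tag{19}$$
Given $(\mathsf Y_k)$, the variable $\widetilde T$ is independent of $(\vartheta_k)$. It is thus a randomized estimator of $\sum_k\vartheta_k$ in the Gaussian shift experiment (19).

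*Step 5: Proof of (i).* Let $\pi\ge0$ be a bounded continuous function of finitely many coordinates. By Step 2,
$$E\big[\pi(\vartheta^{(n)})\,\ell(\|\widetilde T_n-\vartheta^{(n)}(1)\|_{\mathcal I})\big]\le\mathsf r\,E\pi(\vartheta^{(n)})+o(1).$$
Passing to the limit for all such $\pi$ shows that the conditional risk of $\widetilde T$ given $(\vartheta_k)$ is at most $\mathsf r$ almost surely.

By Fubini's theorem, we can fix $(\vartheta_k)_{k>J}$ so that this bound holds for Lebesgue-almost every $(\vartheta_k)_{k\le J}$ in the product of the ranges of the $\bar V_k$. Give these $J$ parameters independent priors $N(0,w\bar V_k)$, apply Anderson's inequality to the posterior, and let $w\to\infty$. This yields
$$\mathsf r\ge E\,\ell\Big(\Big\|\sum_{k\le J}(\mathsf Y_k-\vartheta_k)\Big\|_{\mathcal I}\Big)\ge E\,\ell\Big(\Big\|N\Big(0,\sum_{k\le J}\bar V_k\Big)\Big\|_{\mathcal I}\Big).$$
The last step uses $(1+\bar\omega)^k-\bar\omega^k\ge1$ and Anderson's inequality again.

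*Step 6: Proof of (ii).* By Step 4 of Appendix B, the Gaussian process with covariance $\sum_{k>J}V_k$ has expected supremum $O(\nu_1^{J/2}M)$. Letting $J\to\infty$ in (i) gives the lower bound.

For the upper bound, take any $\delta=\delta_n\to0$ and $P'\in\mathcal N_\delta$. Mark quantities under $P'$ with a prime, keeping the bases fixed. By (4), $\|\Sigma_a'-\Sigma_a\|_{\rm op}\le L\delta\kappa$. Hence $\Sigma_a'^{-1}$ equals $\Sigma_a^{-1}$ multiplied, on either side, by a matrix $I+O(\delta)$. Also,
$$|\theta_{a,y}'-\theta_{a,y}|=|\Sigma_a'^{-1}(P'-P)[v_ae_{a,y}]|\le C\delta\|e_{a,y}\|_2.$$
The same bound holds for differences across thresholds, and likewise $|\alpha_a'-\alpha_a|\le C\delta\|r_a\|_2$. Thus $P'$ satisfies Assumption 3.2 with a fixed constant, and $M'/M\to1$.

The kernels of $\mathcal A_a'$ and $\mathcal A_a$ with respect to $P_S$ differ uniformly by $O(\delta)$. By Lemma A.1, a fixed power of $\mathcal A_a$ has norm at most $1/4$, so $\limsup n^*(P')/n<1$. Each $V_k'-V_k$ is uniformly $o(M^2)$ and the tails are geometric, so $\Omega'-\Omega=o(M^2)$ uniformly. Theorem 3.1, applied under $P'$, gives the upper bound.

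*Step 7: Proof of (iii).* At the index $(a,y)$, condition (5) gives $V_k\ge c^2M^2E[\mathcal A_a^{k-1}1]$ for $k\ge2$. Since the kernel of $\mathcal A_a$ lies in $[0,L^2]$,
$$(n_a^*/n)^k\le\|\mathcal A_a^k1\|_\infty\le L^2E[\mathcal A_a^{k-1}1].$$
Therefore $\liminf\sum_{k\le J}V_k/M^2\ge(J-1)c^2/L^2$. Apply Steps 1–5 to this single index, with a loss that is zero on $[0,x]$ and one on $[x+1,\infty)$. Letting $J\to\infty$ proves (iii).

Finally, put $w=\sum_j\sigma_{a,j}^{-2}/n$. The first inequality of this step gives $V_2\ge c^2M^2w$. The bound $\|\mathcal A_a\|_{L_1\to L_1}\le Lw$ gives $V_k\le CM^2(Lw)^{k-1}$. These prove the statement after the theorem. ∎

## Appendix D: Proof of Theorem 3.3

*Step 1: The bootstrap covariance and the band width.* Include the constant and the relevant indicators in $\bar u$. Then (16) at $j=n$ and (17) give
$$\mathbb P_n[\widehat\varphi_{a,y}\widehat\varphi_{a',y'}]=\sum_kkV_k+o_p(M^2).\tag{20}$$
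In the notation of Step 4 of Appendix B, the increments of the multiplier process have conditional standard deviation at most $C(\epsilon+|p_n||x_n|)$ on $\mathcal G$. The same chaining gives $\widehat c=O_p(M)$.

*Step 2: Coverage.* Take nested finite $\varrho$-nets with radii tending to zero and sizes independent of $n$. Let the first contain an index with $V_1\ge cM^2$. Along a subsequence, all normalized covariances on the nets converge, and $\mathbb G/M$ on their union has a limit $\mathbb G_\infty$. By Theorem 3.1, $\sqrt n\|\widehat F-F\|_{\mathcal I}/M\rightsquigarrow\sup|\mathbb G_\infty|$.

The distribution function of this supremum is log-concave. It is positive on $(0,\infty)$ by the entropy bound, and it vanishes at zero. It is therefore continuous.

Let $q_l$ be the $(1-\alpha_{\rm sig})$ quantile of the maximum of $|\mathbb G_\infty|$ on the $l$th net. Since $\sum_kkV_k\succeq\Omega$, equation (20) and Anderson's inequality give $\widehat c/M\ge q_l-o_p(1)$ for every $l$. Also $\Pr(\sup|\mathbb G_\infty|\le\lim_lq_l)\ge1-\alpha_{\rm sig}$. Continuity now proves (i).

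*Step 3: The correction with population averages.* Fix an arm and divide the residuals by $M_h$ and $M_q$. Put $m_0=e_{a,y}e_{a,y'}$ and $\widehat m=\widehat e_{a,y}\widehat e_{a,y'}$. Define
$$\widetilde{\mathcal A}g(s)=P[B_n(s,T)^2g(S)],\qquad\widehat{\mathcal A}g(s)=\mathbb P_n[B_n(s,T)^2g(S)].$$
Apply the row version of (13) to the flow $B_j(s,\cdot)$ with test function $f(s',\cdot)$. With (7), this shows that the kernel of $\widetilde{\mathcal A}-\mathcal A(I-\mathcal A)^{-1}$ tends to zero in mean square, uniformly in $(s,s')$. Its Hilbert–Schmidt norm is thus $o_p(1)$, and
$$(I+\widetilde{\mathcal A})^{-1}=I-\mathcal A+o_p(1)\quad\text{in operator norm on }L_2.$$
By (14), $\widetilde{\mathcal A}\widehat m=\mathcal A(I-\mathcal A)^{-2}m_0+o_p(1)$ in $L_2$. Applying the row version of (13) to $\widehat r_a^{\,2}$ now gives
$$P[\widehat r_a^{\,2}(I+\widetilde{\mathcal A})^{-1}\widetilde{\mathcal A}\widehat m]=P[r_a^2\,\mathcal A(I-\mathcal A)^{-2}m_0]+o_p(1)=\sum_{k\ge2}(k-1)\frac{V_k}{M^2}+o_p(1).\tag{21}$$

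*Step 4: The correction with sample averages.* Let $\mathcal Q$ be the space of functions $\bar u^\top G\bar u$, normed by the smallest nuclear norm of such a $G$. Then $\|g\|_1\le C\|g\|_{\mathcal Q}$ and $\|\widehat m\|_{\mathcal Q}=O_p(1)$. We have
$$\widetilde{\mathcal A}g=\bar u^\top B_nP[\bar v\bar v^\top g]B_n^\top\bar u,\qquad\|P[\bar v\bar v^\top g]\|_{\rm op}\le C\|g\|_1.$$
With Lemma A.2(d), this shows that $\widetilde{\mathcal A}$ has norm $O_p(1)$ from $L_1$ to both $\mathcal Q$ and $L_2$. The identity
$$(I+\widetilde{\mathcal A})^{-1}=I-\widetilde{\mathcal A}+\widetilde{\mathcal A}(I+\widetilde{\mathcal A})^{-1}\widetilde{\mathcal A}$$
then bounds the inverse on $\mathcal Q$.

By (17), $\|(\mathbb P_n-P)[\bar v\bar v^\top g]\|_{\rm op}=o_p(1)\|g\|_{\mathcal Q}$ uniformly in $g$. Hence $\widehat{\mathcal A}-\widetilde{\mathcal A}=o_p(1)$ on $\mathcal Q$. We may therefore replace $\widetilde{\mathcal A}$ by $\widehat{\mathcal A}$, and $P$ by $\mathbb P_n$, on the left of (21).

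On sample values $\widehat{\mathcal A}$ acts as $\mathsf H_a$, and the two have the same nonzero eigenvalues. So $I+\mathsf H_a$ is invertible with probability tending to one, and the correction in (6) is $\sum_k(k-1)V_k+o_p(M^2)$. Subtracting it from (20) gives $\widehat\Omega=\Omega+o_p(M^2)$. Exact coverage follows from Theorem 3.1. ∎

## Appendix E: Proof of Proposition 4.1

*Step 1: The critical sample size.* The proxy channel is $\mathsf C=\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/d$. Let $\pi_a$ be the vector of probabilities $P(A=a\mid U)$. The table of $P(Z=z,W=w,A=a)$ is $d^{-1}\mathsf C\operatorname{diag}(\pi_a)\mathsf C$, so $\kappa\asymp\rho^2$.

Every entry of $\mathsf C$ is $\{1+o(1)\}/d$. Up to a uniform factor $1+o(1)$ in the joint density, $Z$ and $W$ are therefore uniform and independent of each other and of $(A,Y)$. Since $n\gg d^5$, Assumption 3.2 holds.

The bridge kernel on arm $a$ is the inverse table, with entries
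$$d\rho^{-2}\{\mathbf 1\{w=z\}/\pi_a(w)+O(1/d)\}.$$
Thus $\mathcal K_a1(w)\sim d\rho^{-4}/\{2\pi_a(w)^2\}$. For nonnegative $g(W)$, we have $\mathcal K_ag=\{1+o(1)\}(Eg)\,\mathcal K_a1$ uniformly. Hence $n_a^*\sim E[\mathcal K_a1]$, which is the stated formula.

*Step 2: The variance.* The outcome bridge is $\{1+\gamma_Y(-1)^W/\rho\}/2$, and the treatment bridge is $\mathsf C^{-1}(1/\pi_a)$. Near-independence gives (5) and, for each $k\geq2$,
$$V_k\sim(n^*/n)^{k-1}E(r_a^2)\,E(e_{a,0}^2\mid A=a).$$
If $\gamma_A\ne0$, then $\|r_a\|_2\asymp1/\rho\to\infty$, while $r_a=1$ off arm $a$. Hence
$$V_1\sim E(r_a^2e_{a,0}^2)\sim E(r_a^2)\,E(e_{a,0}^2\mid A=a).$$
Summing over $k$, with the tails controlled by Lemma A.1, proves (i).

*Step 3: Latent representation.* Let $\gamma_Y=0$ and $\mathsf J_a=\mathsf C\operatorname{diag}(\pi_a)$. For $P'\in\mathcal N_\delta$, let $\mathsf N_{a,y}$ be the matrix with entries $d\cdot P'(Z=z,W=w,A=a,Y=y)$. By (4), $\|\mathsf N_{a,y}-\mathsf J_a\mathsf C/2\|_{\rm op}\le C\delta\rho^2$. Define
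$$\mathsf J_a'=(\mathsf N_{a,0}+\mathsf N_{a,1})\mathsf C^{-1},\qquad\mathsf R_{a,y}=\mathsf J_a'^{-1}\mathsf N_{a,y}.$$
Then $\|\mathsf J_a'-\mathsf J_a\|_{\rm op}\le C\delta\rho$, so $\|\mathsf J_a'^{-1}\|_{\rm op}\le C/\rho$ for small $\delta$. Moreover, $\mathsf R_{a,0}+\mathsf R_{a,1}=\mathsf C$ and $\|\mathsf R_{a,1}-\mathsf R_{a,0}\|_{\rm op}\le C\delta\rho$. The entries of $\mathsf J_a$ and $\mathsf C$ are of order $1/d\gg\rho$, so all entries of $\mathsf J_a'$ and $\mathsf R_{a,y}$ are positive.

Draw $(Z,U,A)$ with probabilities $\mathsf J_a'(z,l)/d$. Given $U=l$, draw $W$ from $\mathsf C(l,\cdot)$. Given also $W=w$, draw $Y(a)=y$ with probability $\mathsf R_{a,y}(l,w)/\mathsf C(l,w)$. Make these last draws independently of $(A,Z)$.

This model satisfies the proximal independence conditions and latent positivity, and its observed law is $P'$. Its outcome bridge $h$ at threshold zero solves $\mathsf Ch=\mathsf R_{a,0}\mathbf 1$. Hence $E\{h(W)\mid U\}=\Pr\{Y(a)=0\mid U\}$, and $F_a(0;P')=\Pr\{Y(a)=0\}$. ∎
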